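\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\Epod}{E_{\mathrm{POD}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{On the optimal selection of DMD modes for stationary data,\\ with applications to sparsity promoting DMD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the selection of a few modes of the dynamic mode decomposition (DMD) for the least squares reconstruction of $m$ snapshots. The snapshots are assumed linearly independent and stationary, meaning that their Gram matrix is Toeplitz, and the DMD is computed without rank truncation. Nothing is assumed about the spectrum of the dynamics or the conditioning of the modes. It is shown that the energy captured by a set of modes is the sum of their individual scores, up to an explicit error that tends to zero for sets of bounded size. Hence sorting solves the combinatorial selection problem asymptotically. For fixed $\ell$, the first $2\ell$ sorted modes are asymptotically at least as accurate as the best rank-$\ell$ approximation of the snapshots, and $2\ell$ cannot be replaced by $2\ell-1$. With a fixed normalized penalty, the sparsity promoting DMD eventually selects only Ritz values within $o(1/m)$ of Koopman eigenvalues, and it finds all eigenvalues above an explicit energy level. These conclusions hold for zero-padded delay snapshots from almost every trajectory of any ergodic system, if $m\to\infty$ and $m=o(N)$, where $N$ is the length of the record. An example shows that they can fail for the raw snapshots of a trajectory.
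\end{abstract}

\noindent\textbf{Keywords:} dynamic mode decomposition, Koopman operator, orthogonal polynomials on the unit circle, proper orthogonal decomposition, structured least squares, subset selection.

\section{Introduction}

The dynamic mode decomposition \cite{Schmid,Rowley} extracts Ritz pairs $(\lambda_j,z_j)$, $j=1,\dots,m$, from snapshots $f_0,\dots,f_m$ of a dynamical process. Its usual purpose is to find a few coherent structures, that is, a small index set $J$ and amplitudes $\alpha_j$ such that
\begin{equation}\label{eq:rec}
f_k\approx\sum_{j\in J}\alpha_j\lambda_j^kz_j,\qquad k=0,\dots,m-1 .
\end{equation}
For a given $J$, this is a least squares problem with a Vandermonde--Khatri--Rao matrix. Drma\v{c}, Mezi\'c and Mohr \cite{DMM} analyzed its conditioning and designed stable solvers. They left the choice of $J$ to an unspecified \emph{reconstruction wizard}. In practice that role is played by the sparsity promoting DMD (DMDSP) of Jovanovi\'c, Schmid and Nichols \cite{JSN}, by ranking criteria \cite{Kou}, or by greedy and least angle methods \cite{Ohmichi,Graff}. One would like to know whether a nearly optimal $J$ can be found efficiently, and whether the selected pairs are Koopman eigenpairs.

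General theory does not answer these questions. Subset selection is NP-hard \cite{Natarajan}, and the standard guarantees for greedy and $\ell_1$ methods \cite{DasKempe,Wainwright} rest on conditioning or incoherence, which Ritz vectors need not have. On the dynamical side, convergence of Hankel DMD and identification of the true modes are established in \cite{Arbabi,Seeni} for observables in a finite dimensional invariant subspace. Without that hypothesis there are subsequential and pseudospectral results \cite{KM,Mezic}, and convergent methods that modify the decomposition or test its residuals \cite{Colbrook,CT}. Closest to our setting are Korda, Putinar and Mezi\'c \cite{KPM}. They identify the Ritz values with zeros of orthogonal polynomials, and they detect eigenvalues with the Christoffel--Darboux kernel. These works do not estimate the error of a sparse reconstruction \eqref{eq:rec} when the spectrum is infinite.

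We answer both questions for linearly independent snapshots $f_k=U^kf$, where $U$ is any unitary operator and $\|f\|=1$. The DMD is not truncated, and the arithmetic is exact. The errors are bounded in terms of one quantity $\Delta_m$, which tends to zero for every $U$ and $f$.
\begin{itemize}
\item The mean square error of \eqref{eq:rec} equals $1-\sum_{j\in J}e_j$ up to $20|J|\Delta_m$, with explicit scores $e_j$ (Theorem \ref{thm:add}). So the wizard only has to sort.
\item The $2\ell$ modes with the largest scores are as accurate as the proper orthogonal decomposition (POD) of rank $\ell$, up to $O(\ell\Delta_m)$ (Theorem \ref{thm:pod}). The number $2\ell$ is optimal for every $\ell$.
\item With a fixed normalized penalty $\tau$ and large $m$, DMDSP selects only Ritz values within $o(1/m)$ of eigenvalues of energy at least $\tau^2$. It finds every eigenvalue of energy above $2\tau^2$ (Corollary \ref{cor:sp}).
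\end{itemize}
The eigenvalues may be dense, or embedded in continuous spectrum of any type.

In \S\ref{sec:pre} we fix the notation. The additivity of the error is proved in \S\ref{sec:add}. In \S\ref{sec:two} we show that two Ritz pairs always suffice to represent a Koopman mode, and we deduce the comparison with the POD. DMDSP is analyzed in \S\ref{sec:sp}. In \S\ref{sec:traj} the results are transferred to zero-padded data from one finite trajectory, and we show that they can fail for raw snapshots.

\section{Preliminaries}\label{sec:pre}

Inner products are linear in the first argument. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $m\ge4$ and $r=\lfloor m/2\rfloor\ge m/3$.

\subsection{DMD of stationary snapshots}

Let $U$ be unitary on a Hilbert space, let $\|f\|=1$, and put $f_k=U^kf$. An isometry, such as the Koopman operator of a measure preserving map, is covered by passing to its minimal unitary extension. The spectral measure $\mu$ on the unit circle is defined by $\ip{f_k}{f_0}=\int\xi^k\,d\mu(\xi)$. We assume that $f_0,\dots,f_m$ are linearly independent. Every positive definite Toeplitz matrix with unit diagonal is the Gram matrix of such a sequence.

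Let $P$ be the orthogonal projector onto $\mathcal K=\operatorname{span}(f_0,\dots,f_{m-1})$. The untruncated DMD computes the eigenpairs $(\lambda_j,z_j)$, $\|z_j\|=1$, of the contraction $A=PU|_{\mathcal K}$.

For a polynomial $q$ write $[q]=q(U)f$. Let $\varphi$ be the orthonormal polynomial of degree $m$ for $\mu$. Then $A[q]=[\xi q \bmod\varphi]$, so the Ritz values $\lambda_1,\dots,\lambda_m$ are the zeros of $\varphi$. We use three classical facts \cite[\S1.7, \S2.2]{Simon}. First, $|\lambda_j|<1$. Second, the Bernstein--Szeg\H{o} identity holds:
\begin{equation}\label{eq:BS}
\ip{[p]}{[q]}=\frac1{2\pi}\int_0^{2\pi}\frac{p\,\overline q}{|\varphi|^2}(e^{\ii\theta})\,d\theta,\qquad \deg p,\ \deg q\le m .
\end{equation}
Third, with $\varphi^*(\xi)=\xi^m\overline{\varphi(1/\bar\xi)}$, the reproducing kernel of the polynomials of degree less than $m$ in $L^2(\mu)$ is
\begin{equation}\label{eq:CD}
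K(\xi,\xi')=\frac{\varphi^*(\xi)\overline{\varphi^*(\xi')}-\varphi(\xi)\overline{\varphi(\xi')}}{1-\xi\overline{\xi'}} .
\end{equation}
By \eqref{eq:BS} we may take $z_j=\sqrt{1-|\lambda_j|^2}\,[\varphi/(\xi-\lambda_j)]$, and
\begin{equation}\label{eq:angle}
|\ip{z_j}{z_k}|^2=\frac{(1-|\lambda_j|^2)(1-|\lambda_k|^2)}{|1-\lambda_j\bar\lambda_k|^2}.
\end{equation}
Any $m$ points of the open disc occur as Ritz values for some $\mu$. The Ritz vectors can therefore be arbitrarily ill-conditioned.

\subsection{Sparse reconstruction}

For $J\subset\{1,\dots,m\}$ let
\[
\ZZ_J=\Big\{\Big[\varphi q\big/\textstyle\prod_{j\in J}(\xi-\lambda_j)\Big]:\ \deg q<|J|\Big\}.
\]
This is the invariant subspace of $A$ that belongs to $(\lambda_j)_{j\in J}$. Let $P_J$ be its orthogonal projector. Define the error, the captured energy and the \emph{scores} by
\begin{equation}\label{eq:E}
E(J)=\min_{y\in\ZZ_J}\frac1m\sum_{k=0}^{m-1}\|f_k-A^ky\|^2,\qquad G(J)=1-E(J),\qquad e_j=G(\{j\}).
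\end{equation}
For distinct Ritz values, $y=\sum_{j\in J}\alpha_jz_j$, and \eqref{eq:E} is the least squares problem of \cite{JSN,DMM}. For repeated ones it is the confluent form of that problem.

Let $J_\ell$ be a set of $\ell$ indices with the largest scores. Let $\Epod(\ell)$ be the least mean square distance of $f_0,\dots,f_{m-1}$ from a subspace of dimension $\ell$. Clearly $E(J)\ge\Epod(|J|)$.

\subsection{Koopman modes and the quantity $\Delta_m$}

Let $\zeta_1,\zeta_2,\dots$ be the atoms of $\mu$, with masses $\gamma_1\ge\gamma_2\ge\cdots$. If there are only finitely many, the remaining $\gamma_i$ are read as zero. The $\zeta_i$ are the eigenvalues of $U$ present in $f$. The projection $v_i$ of $f$ onto the eigenspace of $\zeta_i$ satisfies
\[
\|v_i\|^2=\gamma_i,\qquad \ip{f_k}{v_i}=\zeta_i^k\gamma_i .
\]
We call $\gamma_i$ the \emph{energy} of $\zeta_i$. Set
\begin{equation}\label{eq:Delta}
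\Delta^2=\Delta_m^2=\iint_{\xi\ne\xi'}\min\Big(1,\frac1{m^2|\xi-\xi'|^2}\Big)\,d\mu(\xi)\,d\mu(\xi').
\end{equation}
By dominated convergence, $\Delta_m\to0$ for every $\mu$. For finitely many atoms and a bounded density, $\Delta_m=O(m^{-1/2})$.

The next lemma is a quantitative form of Wiener's theorem; see also \cite{Zhen}. For an interval $I$ of integers put $\Sigma_I=|I|^{-1}\sum_{k\in I}f_kf_k^*$, and let $\Sigma_\infty=\sum_iv_iv_i^*$.

\begin{lemma}\label{lem:cov}
If $1\le|I|\le m$, then $\|\Sigma_I-\Sigma_\infty\|_F\le2m\Delta/|I|$. In particular,
\begin{equation}\label{eq:podlim}
\Big|1-\Epod(\ell)-\sum_{i\le\ell}\gamma_i\Big|\le2\sqrt\ell\,\Delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $n=|I|$ and $D(\xi)=n^{-1}\sum_{k<n}\xi^k$. Then $\|\Sigma_I\|_F^2=\iint|D(\xi\overline{\xi'})|^2d\mu\,d\mu$. Also $\tr(\Sigma_I\Sigma_\infty)=\|\Sigma_\infty\|_F^2=\sum_i\gamma_i^2$, which is the mass of the diagonal $\xi=\xi'$. Hence $\|\Sigma_I-\Sigma_\infty\|_F^2$ is the same integral taken over $\xi\ne\xi'$. Now use $|D(\xi)|\le\min(1,2/(n|1-\xi|))$. For \eqref{eq:podlim}, maximize $\tr(Q\Sigma_{[0,m)})$ and $\tr(Q\Sigma_\infty)$ over orthogonal projectors $Q$ of rank $\ell$.
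\end{proof}

\section{Reconstruction error: structure and additivity}\label{sec:add}

\subsection{An exact identity}

The Ritz vectors are not orthogonal. Nevertheless, they obey the Pythagorean theorem when they are tested against an eigenvector of $U$. This is the classical formula for the norm of a boundary reproducing kernel of a Blaschke product \cite{AC}, read in terms of the DMD.

\begin{proposition}\label{prop:pyth}
Let $|\zeta|=1$, and let $v\ne0$ satisfy $\ip{f_k}{v}=\zeta^k\|v\|^2$ for $0\le k<m$. Then, for every $J$,
\begin{equation}\label{eq:w}
\frac{\|P_Jv\|^2}{\|v\|^2}=\sum_{j\in J}w_j,\qquad
w_j=\frac{|\ip{z_j}{v}|^2}{\|v\|^2}=\|v\|^2|\varphi(\zeta)|^2\,\frac{1-|\lambda_j|^2}{|\zeta-\lambda_j|^2}.
\end{equation}
\end{proposition}
\begin{proof}
Renumber so that $J=\{1,\dots,\ell\}$. Consider the Takenaka--Malmquist system
\[
q_k=\varphi\,\frac{\sqrt{1-|\lambda_k|^2}}{\xi-\lambda_k}\prod_{i<k}\frac{1-\bar\lambda_i\xi}{\xi-\lambda_i},\qquad k\in J .
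\]
Each $[q_k]$ lies in $\ZZ_J$ and has norm one by \eqref{eq:BS}. For $k<l$, the function $q_l\overline{q_k}/|\varphi|^2$ agrees on the circle with a constant multiple of
\[
\frac{\xi}{(\xi-\lambda_k)(\xi-\lambda_l)}\prod_{k<i<l}\frac{1-\bar\lambda_i\xi}{\xi-\lambda_i}.
\]
This function is analytic for $|\xi|\ge1$ and vanishes at infinity, so its mean is zero. Thus the $[q_k]$ form an orthonormal basis of $\ZZ_J$. Finally, $\ip{[q]}{v}=q(\zeta)\|v\|^2$, and the product in $q_k$ has modulus one at $\zeta$.
\end{proof}

Write $w_{ij}$ for the weights \eqref{eq:w} of $v_i$, and put $b_j=\sum_i\gamma_iw_{ij}$. The proposition and the orthogonality of the $v_i$ give
\begin{equation}\label{eq:b}
b(J):=\sum_{j\in J}b_j=\tr(P_J\Sigma_\infty)\le1,\qquad \sum_jw_{ij}\le1,\qquad\sum_iw_{ij}\le1 .
\end{equation}

\subsection{Selection by sorting}

Since $A^*=PU^*|_{\mathcal K}$, we have $A^*f_k=f_{k-1}$ for $1\le k<m$. Hence $\ip{f_k}{A^ky}=\ip{f_0}{y}$, and
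\begin{equation}\label{eq:G}
G(J)=\max_{y\in\ZZ_J}\Big(2\re\ip{f_0}{y}-\frac1m\sum_{k<m}\|A^ky\|^2\Big),\qquad
e_j=\frac{m\,|\ip{f_0}{z_j}|^2}{\sum_{k<m}|\lambda_j|^{2k}} .
\end{equation}
In particular, the scores are computed from the Ritz pairs without solving a linear system.

\begin{proposition}\label{prop:sand}
For every $J$,
\begin{equation}\label{eq:sand}
b(J)-18\sqrt{|J|}\,\Delta\ \le\ \|P_Jf_0\|^2\ \le\ G(J)\ \le\ b(J)+2\sqrt{|J|}\,\Delta .
\end{equation}
\end{proposition}
\begin{proof}
All vectors $A^ky$ lie in $\ZZ_J$, so $G(J)\le\tr(P_J\Sigma_{[0,m)})$. Lemma \ref{lem:cov} and \eqref{eq:b} now give the last inequality. The middle one follows by taking $y=P_Jf_0$ in \eqref{eq:G}, because $\|A\|\le1$.

For the first one, let $B=A|_{\ZZ_J}$ and $u_k=P_Jf_k$. Invariance of $\ZZ_J$ gives $P_JA^*=P_JA^*P_J$, so $B^*u_k=u_{k-1}$ for $1\le k<m$. Put $M=B^rB^{*r}P_J$, and note that $\|M\|_F\le\sqrt{|J|}$. Since $B$ is a contraction, for $0\le k<r$ we have
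\[
\|u_0\|^2=\|B^{*k}u_k\|^2\ge\|B^{*r}u_k\|^2=\ip{Mf_k}{f_k},\qquad \ip{Mf_{k+r}}{f_{k+r}}=\|u_k\|^2 .
\]
By Lemma \ref{lem:cov}, both $\Sigma_{[0,r)}$ and $\Sigma_{[r,2r)}$ are within $6\Delta$ of $\Sigma_\infty$. Averaging over $k$ therefore yields
\begin{align*}
\|u_0\|^2&\ge\tr(M\Sigma_{[0,r)})\ge\tr(M\Sigma_{[r,2r)})-12\sqrt{|J|}\,\Delta\\
&=\tr(P_J\Sigma_{[0,r)})-12\sqrt{|J|}\,\Delta\ge b(J)-18\sqrt{|J|}\,\Delta .\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:add}
In the setting of \S\ref{sec:pre}, every $J$ satisfies
\begin{equation}\label{eq:add}
\Big|E(J)-\Big(1-\sum_{j\in J}e_j\Big)\Big|\le20\,|J|\,\Delta_m .
\end{equation}
Consequently, $E(J_\ell)\le\min_{|J|\le\ell}E(J)+40\,\ell\,\Delta_m$ for every $\ell\le m$.
\end{theorem}
\begin{proof}
Apply \eqref{eq:sand} to $J$ and to each of its singletons, and use $b(J)=\sum_{j\in J}b_j$. For the second claim, apply \eqref{eq:add} to $J_\ell$ and to an optimal set.
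\end{proof}

\begin{remark}
In \cite{DMM} the snapshots carry weights. Replace $1/m$ in \eqref{eq:E} by weights $0\le\omega_k\le\kappa/m$ of sum one. The weighted captured energy still lies between $\|u_0\|^2$ and $\sum_k\omega_k\|u_k\|^2$. Since $\|u_k\|\ge\|u_0\|$, these two numbers differ by at most $20\kappa\sqrt{|J|}\Delta$. Hence \eqref{eq:add} holds for the weighted errors and scores with $40\kappa$ in place of $20$.
\end{remark}

\section{Two Ritz pairs for each Koopman mode}\label{sec:two}

Theorem \ref{thm:add} finds a nearly optimal selection, but it does not say that this selection is any good. The weights $w_{ij}$ of an eigenvector might be spread over many Ritz pairs. We now show that they concentrate on at most two. Define
\begin{equation}\label{eq:eta}
\eta_i=\frac1{\gamma_i}\int_{\xi\ne\zeta_i}\min\Big(1,\frac1{m^2|\xi-\zeta_i|^2}\Big)d\mu(\xi),\qquad\text{so that}\quad\sum_i\gamma_i^2\eta_i\le\Delta^2 .
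\end{equation}

\begin{theorem}\label{thm:two}
For each eigenvalue $\zeta_i$ there is a set $J$ of two indices such that
\begin{equation}\label{eq:two}
\sin^2\angle(v_i,\ZZ_J)=1-\sum_{j\in J}w_{ij}\le C\eta_i .
\end{equation}
Further, for all $j$,
\begin{equation}\label{eq:dist}
\sqrt{w_{ij}}\,\min(1,m|\lambda_j-\zeta_i|)\le72\sqrt{\eta_i}.
\end{equation}
\end{theorem}

We first prove the analogue of \eqref{eq:two} for a Szeg\H{o} quadrature rule \cite{JNT}, whose nodes lie on the circle. The tool is a weighted version of the Erd\H{o}s--Tur\'an inequality for adjacent Lagrange polynomials \cite{ET}. A secular equation then carries the estimate over to the Ritz values.

\subsection{Two lemmas}

\begin{lemma}\label{lem:trig}
There are nonnegative trigonometric polynomials $\Phi$ and $\Psi$, of degrees at most $r-1$ and $2r-1$, with $\Phi(0)=\Psi(0)=1$ and $\Psi\le C\Phi$, such that
\[
\Phi(\theta)\asymp(1+r|\theta|)^{-2},\qquad1-\Phi(\theta)\asymp\min(1,r^2\theta^2)\qquad(|\theta|\le\pi),
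\]
and $\Psi(\theta)\ge e^{r\theta}$ for $-2\pi<\theta\le1/r$.
\end{lemma}
\begin{proof}
Let $\Phi(\theta)=|\sum_{k<r}p_ke^{\ii k\theta}|^2$, where $p_k$ is proportional to $e^{-k/r}$ and $\sum p_k=1$. Summing the geometric series gives the first estimate.

Next, $1-\Phi=\sum_{j,k}p_jp_k(1-\cos(j-k)\theta)$ with $p_k\asymp1/r$. This is $\asymp r^2\theta^2$ for $|\theta|\le\pi/r$. It is always comparable to $1-\sin^2(r\theta/2)/(r\sin(\theta/2))^2$, which lies in $[1/2,1]$ for $\pi/r\le|\theta|\le\pi$.

Put $\Psi=\Phi\cdot(1+\sin r\theta+a(1-\Phi))$, with a large absolute constant $a$. If $x=r\theta\in[-1,1]$, then
\[
\Psi\ge1+x-Cx^2+cax^2\ge1+x+x^2\ge e^x .
\]
Now let $-2\pi<\theta<-1/r$, and let $\theta'\in[-\pi,\pi]$ be its representative, so that $|\theta'|\le|\theta|$. If $r|\theta'|\le1$, then $\Psi(\theta)\ge e^{-1}\ge e^{r\theta}$. Otherwise $\Psi(\theta)\ge ca(1+r|\theta|)^{-2}\ge e^{r\theta}$.
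\end{proof}

\begin{lemma}\label{lem:sec}
Let $H(x)=\sum_{n=1}^mW_n/(x-\ii y_n)$, with distinct real $y_n$, $W_n>0$ and $\sum_nW_n\le1$. Suppose that two of the $W_n$ have sum $1-\varepsilon$. Then two of the roots of $H(x)=1$, counted with multiplicity, have real parts with sum at least $1-C\varepsilon$.
\end{lemma}
\begin{proof}
The sign of $\re H(x)$ is that of $\re x$, so all roots lie in the right half-plane. Let $H_0$ be the sum of the two distinguished terms. Put $\mathcal B=(1-H)/(1+H)$ and $\mathcal B_0=(1-H_0)/(1+H_0)$. Then
\begin{equation}\label{eq:BB}
|\mathcal B-\mathcal B_0|=\frac{2|H-H_0|}{|1+H|\,|1+H_0|}\le\frac{2\varepsilon}{\re x},\qquad\re x>0 .
\end{equation}
The roots $a_1,a_2$ of $H_0=1$ lie in the right half-plane. They solve a quadratic equation, which gives $\re(a_1+a_2)=1-\varepsilon$. The symmetry $H_0(-\bar x)=-\overline{H_0(x)}$ gives $|\mathcal B_0(x)|=d(x,a_1)\,d(x,a_2)$, where $d(x,a)=|x-a|/|x+\bar a|$ is the pseudo-hyperbolic metric.

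For $t\le1/2$, the set $D(a,t)=\{x:d(x,a)<t\}$ is a Euclidean disc of radius at most $\frac43\re a$. On its closure, $\frac13\re a\le\re x\le3\re a$. If $d(a_1,a_2)\ge1/4$, take the disjoint discs $D(a_1,1/8)$ and $D(a_2,1/8)$. Otherwise take the single disc $D(a_1,1/2)$. In both cases the discs cover $a_1$ and $a_2$, and $|\mathcal B_0|\ge1/64$ on their boundaries.

Consider one of these discs, $D=D(a,t)$. If $\re a<768\varepsilon$, the zeros of $\mathcal B_0$ in $D$ have total real part at most $C\varepsilon$, and we discard $D$. Otherwise \eqref{eq:BB} gives $|\mathcal B/\mathcal B_0-1|\le384\varepsilon/\re a\le1/2$ on $\partial D$. By Rouch\'e's theorem, $\mathcal B$ and $\mathcal B_0$ have equally many zeros in $D$. With $h=\log(\mathcal B/\mathcal B_0)$ near $\partial D$, the sums of these zeros differ in modulus by
\[
\Big|\frac1{2\pi\ii}\oint_{\partial D}xh'(x)\,dx\Big|=\Big|\frac1{2\pi\ii}\oint_{\partial D}h(x)\,dx\Big|\le\frac43\re a\cdot\frac{768\varepsilon}{\re a}=1024\,\varepsilon .
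\]
The retained discs thus contain at most two roots of $H=1$, of total real part at least $1-C\varepsilon$. If there are fewer than two, add any other roots.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

Replacing $U$ by $\bar\zeta_iU$, we may assume that $\zeta_i=1$. We drop the index $i$.

\emph{Step 1: a quadrature rule.} The function $\beta=\varphi/\varphi^*$ is a Blaschke product of degree $m$. So the equation $\beta(\xi)=-\beta(1)$ has $m$ distinct solutions $\xi_n=e^{\ii\theta_n}\ne1$. By \eqref{eq:CD}, the kernels $K(\cdot,\xi_n)$ are mutually orthogonal, and $K(\xi_n,\xi_n)=|\varphi(\xi_n)|^2|\beta'(\xi_n)|$. Put $\rho_n=1/K(\xi_n,\xi_n)$. Parseval's identity shows that the rule with nodes $\xi_n$ and weights $\rho_n$ integrates, with respect to $\mu$, all trigonometric polynomials of degree less than $m$.

The Lagrange polynomials of these nodes are $L_n=\rho_nK(\cdot,\xi_n)$. With $\kappa=\gamma|\varphi(1)|^2$, define
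\begin{equation}\label{eq:W}
W_n=\frac{\gamma|L_n(1)|^2}{\rho_n}=\frac{4\kappa}{|\beta'(\xi_n)|\,|1-\xi_n|^2}.
\end{equation}
Then $\sum_nW_n=\gamma K(1,1)=\|Pv\|^2/\gamma\le1$.

\emph{Step 2: the two adjacent nodes.} Let $\theta_-<0<\theta_+$ be the angles of the nodes adjacent to $1$. We claim that
\begin{equation}\label{eq:adj}
W_++W_-\ge1-C\eta .
\end{equation}
Assume that $\theta_+\le|\theta_-|$. The other case follows by reflecting $\theta$.

If $\theta_+>1/r$, then $1-\Phi\ge c$ at all nodes. Using the quadrature rule twice,
\[
\gamma\le\int\Phi\,d\mu=\sum_n\rho_n\Phi(\theta_n)\le C\int\Phi(1-\Phi)\,d\mu\le C\gamma\eta .
\]
Hence $\eta\ge c$, and \eqref{eq:adj} is trivial.

Now let $\theta_+\le1/r$. Put $t=-\theta_-/(\theta_+-\theta_-)$, so that $t\theta_++(1-t)\theta_-=0$. The function
\[
R(\theta)=e^{-r\theta/2}\prod_{n\ne\pm}\Big|\sin\frac{\theta-\theta_n}2\Big|
\]
is positive and log-concave on $[\theta_-,\theta_+]$. Let $h=(\theta_+-\theta_-)/2\in(0,\pi)$. Concavity of the sine and the weighted AM--GM inequality give
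\begin{align*}
\sum_\pm|L_\pm(1)|\,e^{r\theta_\pm/2}&=\frac{\sin th}{\sin h}\,\frac{R(0)}{R(\theta_+)}+\frac{\sin(1-t)h}{\sin h}\,\frac{R(0)}{R(\theta_-)}\\
&\ge t\,\frac{R(0)}{R(\theta_+)}+(1-t)\frac{R(0)}{R(\theta_-)}\ge\frac{R(0)}{R(\theta_+)^tR(\theta_-)^{1-t}}\ge1 .
\end{align*}
By the Cauchy--Schwarz inequality and Lemma \ref{lem:trig},
\[
1\le(W_++W_-)\,\frac1\gamma\sum_\pm\rho_\pm e^{r\theta_\pm}\le(W_++W_-)\,\frac1\gamma\int\Psi\,d\mu\le(W_++W_-)(1+C\eta).
\]
This proves \eqref{eq:adj}.

\emph{Step 3: from the nodes to the Ritz values.} Change the variable to $x=\kappa(1+\xi)/(1-\xi)$. The disc becomes the right half-plane, and the nodes become points $\ii y_n$. By \eqref{eq:w}, the Ritz value $\lambda_j$ becomes a point $x_j$ with $\re x_j=w_j$.

The rational function $H(x)=(\beta(1)-\beta(\xi))/(\beta(1)+\beta(\xi))$ vanishes at infinity and has positive real part for $\re x>0$. Its poles are the points $\ii y_n$. They are simple, with positive residues. Since $|dx/d\xi|=2\kappa/|1-\xi|^2$, the residues equal the numbers $W_n$ in \eqref{eq:W}. Thus $H(x)=\sum_nW_n/(x-\ii y_n)$, and the roots of $H=1$ are the $x_j$. Lemma \ref{lem:sec} and \eqref{eq:adj} give \eqref{eq:two}.

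\emph{Step 4: the distance estimate.} Let $y_s=r^{-1}\sum_{k=s}^{s+r-1}f_k$. The spectral theorem gives $\|y_s-v\|\le6\sqrt{\gamma\eta}$. For $0\le k\le r$ we have $A^{*k}y_r=y_{r-k}$, so $\lambda_j^k\ip{z_j}{y_r}=\ip{z_j}{y_{r-k}}$. Therefore $\delta=\max_{k\le r}|\lambda_j^k-1|$ satisfies $\delta\sqrt{w_j}\le12\sqrt\eta$.

If $\delta\le1/2$, then $|\sum_{k<r}\lambda_j^k|\ge r/2$, and hence $r|1-\lambda_j|\le2\delta$. So $\min(1,m|1-\lambda_j|)\le6\delta$ in all cases, which proves \eqref{eq:dist}. \qed

\subsection{Comparison with the POD}

\begin{theorem}\label{thm:pod}
In the setting of \S\ref{sec:pre}, the following hold.
\begin{itemize}
\item[(i)] If $2\ell\le m$, then $E(J_{2\ell})\le\Epod(\ell)+C\ell\Delta_m$.
\item[(ii)] If $0<t\le1$ and $e_j>74\Delta_m/t$, then some eigenvalue satisfies $m|\lambda_j-\zeta_i|<t$ and $\gamma_i\ge e_j-74\Delta_m/t$.
\item[(iii)] If $\gamma_i\ge C\Delta_m$, then some Ritz value satisfies $m|\lambda_j-\zeta_i|\le C\Delta_m/\gamma_i$ and $e_j\ge\gamma_i/2-C\Delta_m$.
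\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $J'$ be the union of the sets in \eqref{eq:two} for the first $\ell$ eigenvalues. Since $\min(1,C\eta_i)\le\sqrt{C\eta_i}$, it follows from \eqref{eq:eta} that
\[
b(J')\ge\sum_{i\le\ell}\gamma_i-C\sum_{i\le\ell}\gamma_i\sqrt{\eta_i}\ge\sum_{i\le\ell}\gamma_i-C\sqrt\ell\,\Delta .
\]
By \eqref{eq:sand} and \eqref{eq:podlim}, $E(J')\le\Epod(\ell)+C\sqrt\ell\Delta$. As $|J'|\le2\ell$, Theorem \ref{thm:add} completes the proof.

(ii) Let $d_i=\min(1,m|\lambda_j-\zeta_i|)$. By \eqref{eq:dist}, \eqref{eq:b} and \eqref{eq:eta},
\[
\sum_i\gamma_iw_{ij}d_i\le72\sum_i\sqrt{w_{ij}}\,\gamma_i\sqrt{\eta_i}\le72\Delta .
\]
Hence $\sum_iw_{ij}\gamma_i(1-d_i/t)\ge b_j-72\Delta/t\ge e_j-74\Delta/t>0$. Since $\sum_iw_{ij}\le1$, some $i$ has $\gamma_i(1-d_i/t)\ge e_j-74\Delta/t$. For this $i$ we have $d_i<t\le1$.

(iii) Choose $j$ with the largest $w_{ij}$. Then $w_{ij}\ge1/2-C\eta_i$, where $\eta_i\le\Delta^2/\gamma_i^2$. If the constant in the hypothesis is large enough, then $w_{ij}\ge1/4$, and \eqref{eq:dist} gives $m|\lambda_j-\zeta_i|\le144\Delta/\gamma_i$. Finally, $e_j\ge\gamma_iw_{ij}-18\Delta\ge\gamma_i/2-C\Delta$.
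\end{proof}

\begin{example}\label{ex:two}
\emph{For every $\ell$ there is a measure $\mu$ for which $\min_{|J|\le2\ell-1}E(J)-\Epod(\ell)$ stays above a positive constant for all large $m$ divisible by $2\ell$.}

Fix $\varepsilon_k>0$ with sum $\varepsilon<1/(4\ell)$, and let
\[
\nu=\delta_1+\sum_{k\ge1}\frac{\varepsilon_k}2\big(\delta_{e^{\ii\theta_k}}+\delta_{e^{-\ii\theta_k}}\big).
\]
We choose $\theta_k\downarrow0$ so that no orthogonal polynomial of $\nu$ of even degree has a real zero.

Let $\nu_k$ be obtained by moving the atoms of index greater than $k$ to the point $1$. Let $Q$ be the monic polynomial whose zeros are the $2k+1$ support points $s$ of $\nu_k$. Since $\sum_sq(s)/Q'(s)=0$ whenever $\deg q<2k$, the monic orthogonal polynomial of degree $2k$ for $\nu_k$ is
\[
Q(\xi)\sum_s\frac{\pi_s}{\xi-s},\qquad\pi_s\propto\frac1{\nu_k(\{s\})|Q'(s)|^2},\qquad\sum_s\pi_s=1 .
\]
Let $\theta_k\to0$ with the earlier angles fixed. The coefficients $\pi_s$ at $1$ and at $e^{\pm\ii\theta_k}$ tend to positive limits $p$ and $(1-p)/2$, and the others tend to zero. So $2k-2$ zeros tend to the earlier nonreal atoms. With $\xi=1+\ii\theta_ku$, the sum multiplied by $\ii\theta_k$ tends to $(u^2-p)/(u(u^2-1))$. The last two zeros are therefore $1\pm\ii\sqrt p\,\theta_k+o(\theta_k)$.

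Thus all zeros are nonreal if $\theta_k$ is small. This property survives small changes of the moments, so it holds for $\nu$ if the later angles are small enough. The zeros then come in conjugate pairs. These have equal weights \eqref{eq:w} at $\zeta=1$, so every weight is at most $1/2$.

Let $\mu$ be the lift of $\nu/(1+\varepsilon)$ under $\xi\mapsto\xi^\ell$, in which each atom is divided equally among its preimages. Its orthonormal polynomial of degree $2k\ell$ is that of degree $2k$ for $\nu/(1+\varepsilon)$, evaluated at $\xi^\ell$. The $\ell$th roots of unity have energy $\gamma=1/(\ell(1+\varepsilon))$, and all other eigenvalues have energy at most $\varepsilon\gamma$. The identity
\[
\frac1\ell\sum_{\zeta^\ell=1}\frac{1-|\lambda|^2}{|\zeta-\lambda|^2}=\frac{1-|\lambda^\ell|^2}{|1-\lambda^\ell|^2}
\]
shows that $\sum_{i\le\ell}w_{ij}\le1/2$. Hence $b_j\le(1/2+\varepsilon)\gamma$ for all $j$. By \eqref{eq:sand}, any $2\ell-1$ modes capture at most $(2\ell-1)(1/2+\varepsilon)\gamma+o(1)$. The POD of rank $\ell$ captures $\ell\gamma+o(1)$, and $(2\ell-1)(1/2+\varepsilon)<\ell$.
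\end{example}

\section{Analysis of the sparsity promoting DMD}\label{sec:sp}

DMDSP \cite{JSN} selects the support of the minimizer of
\begin{equation}\label{eq:sp}
\frac1m\sum_{k<m}\Big\|f_k-\sum_j\alpha_j\lambda_j^kz_j\Big\|^2+2\tau\sum_j|\alpha_j| .
\end{equation}
The penalty parameter of \cite{JSN,DMM} is $2m\tau$. We keep one copy of each repeated Ritz value, so the minimizer is unique.

Give sequences of length $m$ the averaged inner product, and put $\mathbf x=(f_k)_k$ and $\mathbf s_j=(\lambda_j^kz_j)_k$. Then $\|\mathbf s_j\|\le1$ and $\ip{\mathbf x}{\mathbf s_j}=\ip{f_0}{z_j}$. With $\mathbf r=\mathbf x-\sum_j\alpha_j\mathbf s_j$, the optimality conditions are
\begin{equation}\label{eq:kkt}
\ip{\mathbf r}{\mathbf s_j}=\tau\alpha_j/|\alpha_j|\quad\text{if }\alpha_j\ne0,\qquad|\ip{\mathbf r}{\mathbf s_j}|\le\tau\quad\text{if }\alpha_j=0 .
\end{equation}
Let $\mathbf r_J$ be the least squares residual for the set $J$.

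We use the primal--dual witness method \cite{Wainwright}, with additivity in place of incoherence. The link is the observation of Leamer and Chamberlain \cite{LC} that a ridge regression is an average of subset regressions.

\begin{lemma}\label{lem:conv}
If \eqref{eq:sp} is minimized over vectors supported in $I$, then the residual is a convex combination of the $\mathbf r_J$ with $J\subset I$.
\end{lemma}
\begin{proof}
Restrict to the support of the minimizer; if it is empty, the residual is $\mathbf r_\emptyset$. Let $\mathbf C=(\ip{\mathbf s_k}{\mathbf s_j})_{j,k}$, $\mathbf q=(\ip{\mathbf x}{\mathbf s_j})_j$ and $\mathbf D=\operatorname{diag}(d_j)$, where $d_j=\tau/|\alpha_j|$. By \eqref{eq:kkt}, $\alpha=(\mathbf C+\mathbf D)^{-1}\mathbf q$. Differentiate the identity
\[
\det(\mathbf C+\mathbf D)=\sum_J\det\mathbf C_J\prod_{j\notin J}d_j
\]
with respect to the entries of $\mathbf C$. This gives $(\mathbf C+\mathbf D)^{-1}=\sum_Jp_J\mathbf C_J^{-1}$, where the inverse of each principal submatrix $\mathbf C_J$ is padded with zeros. The numbers $p_J=\det\mathbf C_J\prod_{j\notin J}d_j/\det(\mathbf C+\mathbf D)$ are positive and have sum one.
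\end{proof}

\begin{theorem}\label{thm:sp}
In the setting of \S\ref{sec:pre}, let $0<\tau\le1$ and $\Delta_m\le\tau^3/300$.
\begin{itemize}
\item[(i)] DMDSP selects at most $2/\tau^2$ modes, and each of them has $e_j\ge\tau^2-53\Delta_m/\tau$.
\item[(ii)] If $e_j\ge(\tau+\sigma)^2+20\Delta_m$ with $\sigma>0$, then some selected $\lambda_k$ satisfies $m|\lambda_k-\lambda_j|\le296\Delta_m/(\sigma\tau^3)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $I=\{j:e_j\ge\tau^2-53\Delta/\tau\}$. For $j\in I$ we have $b_j\ge e_j-2\Delta\ge\tau^2/2$, so $|I|\le2/\tau^2$ by \eqref{eq:b}.

Let $j\notin I$ and $J\subset I$, so that $|J|+1\le3/\tau^2$. Subtracting a suitable multiple of $\mathbf s_j$ from $\mathbf r_J$ lowers its squared norm by at least $|\ip{\mathbf r_J}{\mathbf s_j}|^2$. Hence, by \eqref{eq:sand},
\[
|\ip{\mathbf r_J}{\mathbf s_j}|^2\le G(J\cup\{j\})-G(J)\le b_j+20\sqrt3\,\Delta/\tau\le e_j+53\Delta/\tau<\tau^2 .
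\]
By Lemma \ref{lem:conv}, the minimizer over vectors supported in $I$ satisfies \eqref{eq:kkt} also for $j\notin I$. It is therefore the global minimizer.

(ii) By \eqref{eq:sand}, $|\ip{\mathbf x}{\mathbf s_j}|^2=|\ip{f_0}{z_j}|^2\ge e_j-20\Delta\ge(\tau+\sigma)^2$. So \eqref{eq:kkt} forces $\sum_k|\alpha_k|\,|\ip{\mathbf s_k}{\mathbf s_j}|\ge\sigma$. Comparison with $\alpha=0$ in \eqref{eq:sp} gives $\sum_k|\alpha_k|\le1/(2\tau)$. Hence some selected $k$ has
\[
|\ip{z_k}{z_j}|\ge|\ip{\mathbf s_k}{\mathbf s_j}|\ge2\tau\sigma .
\]
Both $e_j$ and $e_k$ are at least $\tau^2/2$. Theorem \ref{thm:pod}(ii), with $t=296\Delta/\tau^2$, shows that $1-|\lambda_j|^2$ and $1-|\lambda_k|^2$ are at most $2t/m$. Now \eqref{eq:angle} yields $|\lambda_k-\lambda_j|\le|1-\lambda_j\bar\lambda_k|\le t/(m\tau\sigma)$.
\end{proof}

\begin{corollary}\label{cor:sp}
Fix $U$, a unit vector $f$ with infinite spectral support, and $0<\tau\le1$. There are $t_m\to0$ such that, for all large $m$:
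\begin{itemize}
\item[(i)] every Ritz value selected by DMDSP is within $t_m/m$ of an eigenvalue with $\gamma_i\ge\tau^2$;
\item[(ii)] every eigenvalue with $\gamma_i>2\tau^2$ is within $t_m/m$ of a selected Ritz value.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), combine Theorem \ref{thm:sp}(i) with Theorem \ref{thm:pod}(ii) for $t=\sqrt{\Delta_m}$. This gives $\gamma_i\ge\tau^2-o(1)$. The energies can accumulate only at zero, so eventually $\gamma_i\ge\tau^2$. For (ii), apply Theorem \ref{thm:pod}(iii) and Theorem \ref{thm:sp}(ii) to each of the finitely many eigenvalues concerned.
\end{proof}

\begin{remark}
The factor $2$ in (ii) is optimal. In Example \ref{ex:two} all scores are at most $(1/2+\varepsilon)\gamma+o(1)$, and DMDSP selects nothing if $\tau^2$ exceeds all scores.
\end{remark}

\begin{remark}
It is shown in \cite{DMM} that the accuracy of the polishing step of DMDSP is governed by the normal equations matrix scaled to unit diagonal. Under the hypotheses of Theorem \ref{thm:sp}, its off-diagonal entries on the selected set are bounded by $|\ip{z_j}{z_k}|\le592\Delta_m/(\tau^2m|\lambda_j-\lambda_k|)$. For fixed $\tau$, this matrix therefore tends to the identity if the selected Ritz values stay at least $1/m$ apart.
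\end{remark}

\section{Data from a single trajectory}\label{sec:traj}

\subsection{Zero-padded snapshots}

Let $T$ be an ergodic transformation of a probability space $\Omega$. Let $F\in L^2(\Omega;\mathcal H_0)$ have norm one, where $\mathcal H_0$ is a separable Hilbert space. Let $\mu$ be the spectral measure of $F$ under the Koopman operator. Its atoms $\zeta_i$ have eigenfunctions $\chi_i$ of modulus one. The Koopman modes $g_i=\int\bar\chi_iF$ satisfy $\|g_i\|^2=\gamma_i$.

Suppose that only $x_t=F(T^t\omega)$, $0\le t<N$, is recorded. Put $x_t=0$ for all other $t$, let $S_N=\sum_t\|x_t\|^2$, and form the delay snapshots
\begin{equation}\label{eq:pad}
f_k=S_N^{-1/2}\,(x_{t+k})_{t=-m}^{N-1},\qquad k=0,\dots,m .
\end{equation}
Each of them contains the whole record, so their Gram matrix is Toeplitz. They are linearly independent unless the record vanishes.

Up to the factor $S_N$, this Gram matrix is obtained by summing the diagonals of the Gram matrix of the raw snapshots. The Ritz values are the zeros of the Yule--Walker prediction polynomial. For finite sums of sinusoids and fixed degree, these zeros were studied in \cite{PanSaff}.

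\begin{theorem}\label{thm:traj}
For almost every $\omega$, and for every choice of $m=m(N)\to\infty$ with $m/N\to0$, the untruncated DMD of \eqref{eq:pad} has the following properties as $N\to\infty$.
\begin{itemize}
\item[(i)] For fixed $\ell$, $E(J)=1-\sum_{j\in J}e_j+o(1)$ uniformly in $|J|\le\ell$, and
\[
E(J_{2\ell})\le\Epod(\ell)+o(1)=1-\sum_{i\le\ell}\gamma_i+o(1).
\]
\item[(ii)] For fixed $0<\tau\le1$, both conclusions of Corollary \ref{cor:sp} hold.
\item[(iii)] For each $i$ there are sets $J$ of two indices such that the angle between $\ZZ_J$ and $(\zeta_i^tg_i)_{t=-m}^{N-1}$ tends to zero.
\end{itemize}
\end{theorem}
\begin{proof}
The Ritz values, the scores, the errors and the support in \eqref{eq:sp} depend only on the Gram matrix. Thus the preceding theorems may be applied with any measure $\mu_N$ that has the moments $\ip{f_k}{f_0}$, $0\le k\le m$. We construct one that has atoms at the true eigenvalues.

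Put $a_i=(N+m)^{-1}\sum_t\zeta_i^{-t}x_t$ and $\tilde v_i=S_N^{-1/2}(\zeta_i^ta_i)_{t=-m}^{N-1}$. Because of the padding, we have exactly
\begin{equation}\label{eq:exact}
\ip{f_k}{\tilde v_i}=\zeta_i^k\|\tilde v_i\|^2,\qquad0\le k\le m .
\end{equation}
Apply Birkhoff's theorem to the countably many functions $\ip{F\circ T^k}{F}_{\mathcal H_0}$ and $\bar\chi_iF$. Outside a null set that does not depend on $m(N)$, and for each fixed $k$ and $i$,
\[
\ip{f_k}{f_0}\to\int\xi^kd\mu,\qquad a_i\to\chi_i(\omega)g_i,\qquad\|\tilde v_i\|^2\to\gamma_i .
\]

For $i\ne i'$, the cosine of the angle between $\tilde v_i$ and $\tilde v_{i'}$ is at most $2/((N+m)|\zeta_i-\zeta_{i'}|)$. Let $L_N$ increase slowly enough to the number of atoms, finite or infinite. Then the Gram matrix of the normalized $\tilde v_i$, $i\le L_N$, has norm at most $1+\varepsilon_N$, where $\varepsilon_N\to0$. By \eqref{eq:exact}, every polynomial $q=\sum_{k\le m}q_k\xi^k$ satisfies
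\[
\sum_{i\le L_N}\|\tilde v_i\|^2|q(\zeta_i)|^2\le(1+\varepsilon_N)\Big\|\sum_kq_kf_k\Big\|^2 .
\]
So the Toeplitz matrix with entries $\ip{f_k}{f_l}-(1+\varepsilon_N)^{-1}\sum_{i\le L_N}\|\tilde v_i\|^2\zeta_i^{k-l}$ is positive semidefinite. By the Carath\'eodory--Toeplitz theorem, it is the moment matrix of a positive measure. Adding the subtracted atoms back, we obtain $\mu_N$ with $\liminf\mu_N(\{\zeta_i\})\ge\gamma_i$ for all $i$.

The moments converge, so $\mu_N\to\mu$ weakly. The kernel in \eqref{eq:Delta}, with the value $1$ on the diagonal, is continuous and decreases with $m$. Bound it by the kernel for a fixed $m_0$, let $N\to\infty$, and then let $m_0\to\infty$. This gives
\[
\limsup_{N\to\infty}\Big(\Delta_m(\mu_N)^2+\sum_\zeta\mu_N(\{\zeta\})^2\Big)\le\sum_i\gamma_i^2 .
\]
By Fatou's lemma, $\liminf\sum_i\gamma_i\,\mu_N(\{\zeta_i\})\ge\sum_i\gamma_i^2$. Hence
\[
\Delta_m(\mu_N)^2+\sum_\zeta\big(\mu_N(\{\zeta\})-\mu(\{\zeta\})\big)^2\longrightarrow0 .
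\]
Claims (i) and (ii) now follow from Theorems \ref{thm:add}, \ref{thm:pod} and \ref{thm:sp} applied to $\mu_N$, as in the proof of Corollary \ref{cor:sp}.

For (iii), \eqref{eq:exact} allows us to apply Proposition \ref{prop:pyth} to $\tilde v_i$. Its weights differ from those of the atom $\zeta_i$ of $\mu_N$ by the factor $\|\tilde v_i\|^2/\mu_N(\{\zeta_i\})$, which tends to one. Theorem \ref{thm:two} and \eqref{eq:eta} complete the proof.
\end{proof}

No mixing and no rate in the ergodic theorem are needed.

\subsection{Raw snapshots}

For the raw snapshots $x_0,\dots,x_m$ the Gram matrix need not be Toeplitz, and the conclusions can fail completely.

\begin{example}\label{ex:raw}
\emph{Let $\varepsilon>0$. There are a uniquely ergodic system, a continuous $\ell^2$-valued observable within $\varepsilon$ of a constant unit vector, and $m_k\to\infty$ with the following property. For almost every trajectory and all large $k$, the first $m_k$ raw snapshots are linearly independent, and every Ritz value satisfies $m_k(1-|\lambda_j|)\ge k$.}

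We construct periodic sequences $x^{(k)}$, each with values in a finite dimensional subspace. Let $x^{(0)}$ be a constant unit vector. Suppose that $x^{(k-1)}$ has period $p$. For a large integer $n$ put
\[
\rho=1-n^{-2},\qquad m=m_k=n^4p,\qquad q(\xi)=(\xi^p-\rho)^{n^4},\qquad u_j=\sum_{i<n^4}\binom ji(1-\rho)^i\rho^{j-i}.
\]
Then $u_j$ is $\rho^j$ times a polynomial in $j$ of degree less than $n^4$. Markov's inequality for the binomial distribution gives $1-1/n\le u_j\le1$ for $0\le j<n^5$. Let $\mathbf M$ be the companion matrix of $q$, acting in $m$ new coordinates, and let $\mathbf e$ be a cyclic vector for it. Define
\[
x^{(k)}_t=u_{\lfloor t/p\rfloor}\,x^{(k-1)}_t\oplus\delta\,\mathbf M^t\mathbf e,\qquad0\le t<n^5p,
\]
and extend periodically. For large $n$ and then small $\delta>0$, this sequence is uniformly as close to $x^{(k-1)}$ as we wish.

Consider $m+1$ consecutive times in $[0,n^5p)$. The first $m$ snapshots are independent, and all $m+1$ satisfy the recurrence with characteristic polynomial $q$. The Ritz values are therefore the zeros of $q$, and $m(1-|\lambda_j|)=m(1-\rho^{1/p})\ge n^2$.

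Take $n\ge2^k$. By continuity, independence and the bound $m_k(1-|\lambda_j|)\ge k$ persist if the later changes are small enough. We also make the sum of all changes less than $\varepsilon$. The uniform limit defines a continuous function on the odometer determined by the periods. At stage $k$, the excluded starting times have proportion $1/n\le2^{-k}$. The Borel--Cantelli lemma proves the claim.

In this example $|\ip{\mathbf x}{\mathbf s_j}|\le(1+\varepsilon)/k$ for all $j$. So, for any fixed $\tau$, DMDSP selects nothing at $m=m_k$ once $k$ is large, although the mean carries almost all the energy.
\end{example}

\section{Concluding remarks}

For the untruncated DMD of stationary snapshots, the reconstruction wizard of \cite{DMM} has an explicit, asymptotically optimal form: compute the scores \eqref{eq:G}, keep the largest ones, and solve the least squares problem on that set. A Koopman mode costs at most two Ritz pairs, and DMDSP with a fixed normalized penalty is asymptotically free of spectral pollution. Zero padding makes these guarantees available from one finite trajectory, and Example \ref{ex:raw} shows that they do not extend to raw snapshots in general. Rank truncation and rounding errors are not covered by this analysis.

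\begin{thebibliography}{99}\small
\bibitem{AC} P. R. Ahern and D. N. Clark, Radial limits and invariant subspaces, \emph{Amer. J. Math.} 92 (1970).
\bibitem{Arbabi} H. Arbabi and I. Mezi\'c, Ergodic theory, dynamic mode decomposition, and computation of spectral properties of the Koopman operator, \emph{SIAM J. Appl. Dyn. Syst.} 16 (2017).
\bibitem{Colbrook} M. J. Colbrook, The mpEDMD algorithm for data-driven computations of measure-preserving dynamical systems, \emph{SIAM J. Numer. Anal.} 61 (2023).
\bibitem{CT} M. J. Colbrook and A. Townsend, Rigorous data-driven computation of spectral properties of Koopman operators for dynamical systems, \emph{Comm. Pure Appl. Math.} 77 (2024).
\bibitem{DasKempe} A. Das and D. Kempe, Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection, \emph{Proc. ICML} (2011).
\bibitem{DMM} Z. Drma\v{c}, I. Mezi\'c and R. Mohr, On least squares problems with certain Vandermonde--Khatri--Rao structure with applications to DMD, arXiv:1811.12562.
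\bibitem{ET} P. Erd\H{o}s and P. Tur\'an, On interpolation III, \emph{Ann. of Math.} 41 (1940).
\bibitem{Graff} J. Graff, X. Xu, F. D. Lagor and T. Singh, Reduced-order modeling using dynamic mode decomposition and least angle regression, arXiv:1905.07027.
\bibitem{JNT} W. B. Jones, O. Nj{\aa}stad and W. J. Thron, Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle, \emph{Bull. London Math. Soc.} 21 (1989).
\bibitem{JSN} M. R. Jovanovi\'c, P. J. Schmid and J. W. Nichols, Sparsity-promoting dynamic mode decomposition, \emph{Phys. Fluids} 26 (2014).
\bibitem{KM} M. Korda and I. Mezi\'c, On convergence of extended dynamic mode decomposition to the Koopman operator, \emph{J. Nonlinear Sci.} 28 (2018).
\bibitem{KPM} M. Korda, M. Putinar and I. Mezi\'c, Data-driven spectral analysis of the Koopman operator, \emph{Appl. Comput. Harmon. Anal.} 48 (2020).
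\bibitem{Kou} J. Kou and W. Zhang, An improved criterion to select dominant modes from dynamic mode decomposition, \emph{Eur. J. Mech. B Fluids} 62 (2017).
\bibitem{LC} E. E. Leamer and G. Chamberlain, A Bayesian interpretation of pretesting, \emph{J. Roy. Statist. Soc. Ser. B} 38 (1976).
\bibitem{Mezic} I. Mezi\'c, On numerical approximations of the Koopman operator, arXiv:2009.05883.
\bibitem{Natarajan} B. K. Natarajan, Sparse approximate solutions to linear systems, \emph{SIAM J. Comput.} 24 (1995).
\bibitem{Ohmichi} Y. Ohmichi, Preconditioned dynamic mode decomposition and mode selection algorithms for large datasets using incremental proper orthogonal decomposition, arXiv:1704.03181.
\bibitem{PanSaff} K. Pan and E. B. Saff, Asymptotics for zeros of Szeg\H{o} polynomials associated with trigonometric polynomial signals, \emph{J. Approx. Theory} 71 (1992).
\bibitem{Rowley} C. W. Rowley, I. Mezi\'c, S. Bagheri, P. Schlatter and D. S. Henningson, Spectral analysis of nonlinear flows, \emph{J. Fluid Mech.} 641 (2009).
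\bibitem{Schmid} P. J. Schmid, Dynamic mode decomposition of numerical and experimental data, \emph{J. Fluid Mech.} 656 (2010).
\bibitem{Seeni} G. S. Seenivasaharagavan, M. Korda, H. Arbabi and I. Mezi\'c, Clarifying the effect of mean subtraction on dynamic mode decomposition, arXiv:2105.03607.
\bibitem{Simon} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1}, AMS, 2005.
\bibitem{Wainwright} M. J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), \emph{IEEE Trans. Inform. Theory} 55 (2009).
\bibitem{Zhen} Y. Zhen, B. Chapron, E. M\'emin and L. Peng, Eigenvalues of autocovariance matrix: a practical method to identify the Koopman eigenfrequencies, \emph{Phys. Rev. E} 105 (2022).
\end{thebibliography}

\end{document}
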